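# Approximation exponents of half-space and ReLU networks on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body. We study approximation in $L^2(\Omega)$ by linear combinations of $n$ characteristic functions of half-spaces ($k=0$) or of $n$ ReLU$^k$ units, with unrestricted weights. We prove a Bernstein inequality of order $n^{k+1+\varepsilon}$ that holds up to the boundary, with a constant independent of $\Omega$. Up to an arbitrarily small loss in the exponent, it determines which functions can be approximated at the rate $n^{-\beta}$. For $\beta\le k+1$ the criterion is a $K$-functional for a Besov space of densities on the set of hyperplanes. For $\beta>k+1$ it is the existence of a sparse expansion in networks of bounded size and their limits. On polytopes this change of form is unavoidable: for $1/2<\beta\le k+1$, no bounded dictionary describes these functions by sparsity.

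*MSC:* 41A27; 41A17; 41A30; 44A12; 52A20; 68T07

*Keywords:* Characteristic functions of half-spaces; Neural networks; Bernstein inequality; Inverse theorems; Symmetric difference metric; Variation with respect to a dictionary

## 1. Introduction

A one-hidden-layer network with $n$ units and a truncated power as activation computes

$$g(x)=\sum_{i=1}^n c_i\,(v_i\cdot x+b_i)_+^k ,\qquad x\in\mathbb R^d. \tag{1}$$

For $k=0$ the units are characteristic functions of half-spaces, and for $k=1$ they are rectified linear units. Kainen, Kůrková and Vogt proved that for $k=0$ best approximations of the form (1) exist in $L^p([0,1]^d)$, $1\le p<\infty$ [10]. They later extended this to all compact families of characteristic functions [11]. The next question is which functions have small errors of best approximation.

For $d=1$, (1) is a free-knot spline, and the answer is Petrushev's theorem [18]. Below the order $k+1$, the rate is governed by Besov smoothness, or equivalently by the sparsity of a wavelet expansion [5].

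For $d\ge2$ there are many sufficient conditions, based on variation with respect to a dictionary, on Fourier decay, or on ridgelets [2,3,12,20,21]. DeVore, Nowak, Parhi and Siegel [6] single out the converse problem in $L^2(\Omega)$ and note that no characterization was known for any rate. They show that the answer must depend on the boundary of $\Omega$, and they propose expansions with boundary-dependent weights as a step towards it. Recent inverse theorems [13,14,16] use assumptions on the placement of the hidden parameters or on the size of the coefficients. The general inverse theory for dictionaries [8] uses conditions such as incoherence, which half-spaces do not satisfy.

The main obstacle already appears in [11]: the $c_i$ can be arbitrarily large while $g$ stays bounded. There it is handled qualitatively, by following certain sums of coefficients. We control it quantitatively. For $k=0$, Theorem 1 says that on any convex body every function (1) can be rewritten as

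$$g=\sum_{i\le Cn}w_i(\chi_{A_i}-\chi_{A_i'}),\qquad \sum_i|w_i|^{2/3}\rho_\Delta(A_i,A_i')^{1/3}\le C\big(n^{1+\varepsilon}\|g\|_{L^2(\Omega)}\big)^{2/3}.$$

Here $A_i,A_i'$ are intersections of $\Omega$ with half-spaces, $\rho_\Delta$ is the measure of the symmetric difference, and $C$ depends only on $d$ and $\varepsilon$. From this inequality and its analogue for $k\ge1$ we determine the approximation exponent of every $f\in L^2(\Omega)$ (Theorem 2).

For exponents above $k+1$, the answer is an expansion of the general kind sought in [6]. Theorem 3 shows that on a polytope, and in particular on the cube, no description by sparse expansions exists for exponents in $(1/2,k+1]$, whatever bounded dictionary is used.

Several tools are borrowed. The charts in Section 2 are a form of Macbeath regions and cap coverings [1,15]. Lemma 2 dualizes Whitney's extension construction [23]. Lemma 4 quantifies the visibility principle of limited-data tomography [19]. Lemma 5 uses a positivity device of the kind found in power sum estimates [4]. Section 5 uses the Laplace-transform argument behind uniqueness for the Radon transform on a cone [9], together with finite differences of ridge functions as in [17].

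Section 2 fixes notation and constructs the charts. Section 3 states the theorems and their consequences. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 lists what remains open.

## 2. Background and notation

Fix integers $d\ge2$ and $k\ge0$, and put

$$\kappa=k+\tfrac12,\qquad s=\kappa+\tfrac d2,\qquad \tau_0=(k+\tfrac32)^{-1},\qquad r=2(k+1)^d .$$

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. The norm $\|\cdot\|$ is that of $L^2(\Omega)$ for Lebesgue measure. We write $B_R$ for the closed ball of radius $R$ about $0$. The space $C^\kappa$ consists of the $C^k$ functions whose derivatives of order $k$ are Hölder of exponent $1/2$. The Sobolev space $H^s(\mathbb R^d)$ embeds in $C^\kappa(\mathbb R^d)$.

In Sections 2–4, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$, $k$ and the exponents under discussion.

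### 2.1. Approximation exponents and sparse expansions

Let $\mathbb A\cong\mathbb R^{d+1}$ be the space of affine functions, with its Euclidean norm $|\cdot|$. For $\theta\in\mathbb A$ put $\sigma_\theta=\theta_+^k$, meaning $\chi_{\{\theta>0\}}$ if $k=0$. Let $\Sigma_n\subset L^2(\Omega)$ be the set of linear combinations of $n$ such functions, with $\Sigma_0=\{0\}$, and let $E_n(f)=\operatorname{dist}(f,\Sigma_n)$.

The quasi-Banach space $A^\alpha$ and the **approximation exponent** $\alpha(f)$ are defined by

$$\|f\|_{A^\alpha}=\sup_{n\ge0}(n+1)^\alpha E_n(f),\qquad \alpha(f)=\sup\{\alpha\ge0:f\in A^\alpha\}.$$

For $\alpha>0$, differences of near-best approximants give

$$f=\sum_{m\ge0}g_m,\qquad g_m\in\Sigma_{2^{m+1}},\quad \|g_m\|\lesssim2^{-m\alpha}\|f\|_{A^\alpha}. \tag{2}$$

A **dictionary** is a bounded subset $D$ of $L^2(\Omega)$. A function has **finite $D$-variation** if it lies in a multiple of the closed absolutely convex hull of $D$. For $\beta>1/2$, we say that $D$ **describes the exponent $\beta$** if the following are equivalent for all $f\in L^2(\Omega)$:

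* $\alpha(f)\ge\beta$;
* for every $\tau$ with $(\beta+\frac12)^{-1}<\tau\le1$, there are $h_i\in D$ and $(c_i)\in\ell^\tau$ with $f=\sum c_ih_i$.

The relation between $\tau$ and $\beta$ comes from the following estimate [7]. If $0<\tau\le1$ and $f=\sum h_i$ in a Hilbert space, then some linear combination $f_n$ of $2n$ of the $h_i$ satisfies

$$\|f-f_n\|\lesssim n^{1/2-1/\tau}\Big(\sum\|h_i\|^\tau\Big)^{1/\tau}. \tag{3}$$

One keeps the $n$ largest terms and applies Maurey's sampling argument to the rest.

We also need a quadrature rule. Let $\omega$ be a bounded function on a bounded interval. Cut the interval into $N$ equal parts. On each part, replace $\omega(b)\,db$ by the measure on $k+1$ equally spaced interior points that has the same moments up to degree $k$. This **$N$-part quadrature** changes $\int(\pm(y-b))_+^k\,\omega(b)\,db$ by $O(N^{-k-1})$, uniformly in $y$, because only a part containing $y$ contributes to the error.

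### 2.2. Charts for the hyperplanes meeting a convex body

Write $x=(z,y)$ and $w=(a,b)$ in $\mathbb R^{d-1}\times\mathbb R$, and put $\theta_w(z,y)=y-a\cdot z-b$. Let $K=8d$ and $\delta=1/(16K)$. A **chart** is an invertible affine map $\Lambda$ of $\mathbb R^d$ such that

$$\Lambda(B_2)\subset\Omega,\qquad \Omega\cap\Lambda\{y\ge-1\}\subset\Lambda(B_K).$$

The absolute value of its determinant is denoted $|\Lambda|$. The **hyperplanes of the chart** are the zero sets of $\theta_w\circ\Lambda^{-1}$, $w\in B_{2\delta}$.

For these $w$, the function $\theta_w$ is negative on $B_K\cap\{y=-1\}$ and positive at $(0,1)$. By convexity, the corresponding cap satisfies

$$\Omega\cap\{\theta_w\circ\Lambda^{-1}\ge0\}\subset\Lambda\big(B_K\cap\{y>-1\}\big). \tag{4}$$

**Lemma 1.** *(i) Let $\Lambda$ be a chart. If $A\subset\Omega$ is symmetric about a point of $\Omega\cap\Lambda\{y\ge-1\}$, then $A\subset\Lambda(B_{K(K+2)})$. If $\Lambda'$ is a chart and $\Lambda'(B_1)$ meets $\Lambda\{y\ge-1\}$, then the coefficients of $\Lambda^{-1}\Lambda'$ are $O(1)$.*

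*(ii) There is a countable family of charts $\Lambda_j$ such that every hyperplane meeting $\operatorname{int}\Omega$ belongs to one of them with $|w|\le\delta/2$, every hyperplane belongs to $O(1)$ of them, and every point lies in $O(1)$ of the ellipsoids $\Lambda_j(B_1)$.*

**Proof.** (i) We may assume that $\Lambda$ is the identity. Since $y\le K$ on $\Omega$, symmetry gives $y\ge-K-2$ on $A$. As $0\in\Omega$, we obtain $A/(K+2)\subset\Omega\cap\{y\ge-1\}\subset B_K$. For the second claim, take $x$ in the intersection and apply the first claim to $A=x+\Lambda'(B_1)-\Lambda'(0)\subset\Lambda'(B_2)$.

(ii) Let $\Pi$ meet $\operatorname{int}\Omega$. Choose $\theta\in\mathbb A$ vanishing on $\Pi$, with $\max_\Omega\theta=1$ and $\min_\Omega\theta\le-1$. Let $E$ be the John ellipsoid of $\Omega_1=\Omega\cap\{\theta\ge-1\}$. A homothety of ratio at least $1/2$, centered at a point of $\Omega_1$ where $\theta=1$ or $\theta=-1$, maps $E$ to an ellipsoid $E'\subset\Omega_1$ centered on $\Pi$. The concentric $4d$-fold dilate of $E'$ contains $\Omega_1$. Hence any $\Lambda$ with $\Lambda(B_2)=E'$ and $\Lambda\{y\ge0\}=\{\theta\ge0\}$ is a chart.

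Fix a small symmetric neighborhood $\mathcal N$ of the identity in the affine group. Take a maximal family of charts with $\Lambda_i^{-1}\Lambda_j\notin\mathcal N$ for $i\ne j$. It is countable, and maximality gives the covering property.

If two charts share a hyperplane, or if their ellipsoids meet, then (i) and (4) bound both $\Lambda_i^{-1}\Lambda_j$ and its inverse. So $\Lambda_i^{-1}\Lambda_j$ lies in a fixed compact subset of the affine group. For each $i$, separation allows only $O(1)$ such $j$. ∎

### 2.3. A Besov space of densities

Fix a family as in Lemma 1(ii). For a distribution $\nu$ supported in $B_{2\delta}$, define

$$T_j\nu=|\Lambda_j|^{-1/2}\int\sigma_{\theta_w\circ\Lambda_j^{-1}}\,d\nu(w)$$

by testing against $C_c^\infty(\operatorname{int}\Omega)$. The derivatives of $\sigma_{\theta_w}$ of order $k$ in $w$ are polynomial multiples of $\chi_{\{\theta_w>0\}}$. Together with (4), this shows that

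$$w\mapsto|\Lambda_j|^{-1/2}\sigma_{\theta_w\circ\Lambda_j^{-1}}\quad\text{has norm }O(1)\text{ in }C^\kappa(B_{2\delta};L^2(\Omega)). \tag{5}$$

Let $\mathfrak B$ be the Fourier-analytic Besov space $B^{(d-1)\kappa}_{\tau_0,\tau_0}(\mathbb R^d)$. We use only its wavelet description [22, Section 3.1]. Take a compactly supported orthonormal wavelet basis, beginning at a fixed scale $\ell_0\le1$, whose smoothness and number of vanishing moments $M$ are large enough. Write its elements as $\ell^{-d/2}\psi_Q$, where $\psi_Q(w)=\psi(w/\ell-l)$, $\ell=\ell_Q$ and $l\in\mathbb Z^d$. Then

$$\nu=\sum_Q c_Q\,\ell_Q^{-\kappa-d}\psi_Q,\qquad c_Q=\ell_Q^{\kappa}\,\nu(\psi_Q),\qquad \|\nu\|_{\mathfrak B}\asymp\|(c_Q)\|_{\ell^{\tau_0}}. \tag{6}$$

Define

$$\|f\|_Y=\inf\Big(\|\pi\|^{\tau_0}+\sum_j\|\nu_j\|_{\mathfrak B}^{\tau_0}\Big)^{1/\tau_0}.$$

The infimum is over representations $f=\pi+\sum_jT_j\nu_j$, with $\pi$ a polynomial of degree at most $k$ and $\operatorname{supp}\nu_j\subset B_\delta$. The proof of Lemma 6 shows that these series converge in $L^2(\Omega)$. Thus $Y$ consists of integral networks whose densities have Besov smoothness, weighted by the volumes of the caps. Its $K$-functional is

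$$\mathcal K(f,t)=\inf_{h\in Y}\big(\|f-h\|+t\|h\|_Y\big).$$

## 3. Main theorems and their consequences

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(d,k,\varepsilon)$ with the following property. On any convex body $\Omega$, every $g\in\Sigma_n$ is a sum of at most $Cn$ functions $h_i\in\overline{\Sigma_r}$ such that*

$$\Big(\sum_i\|h_i\|^{\tau_0}\Big)^{1/\tau_0}+\|g\|_Y\le C\,n^{k+1+\varepsilon}\|g\|.$$

*For $k=0$, each $h_i$ is a multiple of $\chi_A-\chi_{A'}$, where $A,A'$ are possibly empty intersections of $\Omega$ with half-spaces.*

Let $D_r=\{h\in\overline{\Sigma_r}:\|h\|=1\}$.

**Theorem 2.** *Let $\Omega$ be a convex body.*

*(a) Let $0<\beta\le k+1$ and $f\in L^2(\Omega)$. Then $\alpha(f)\ge\beta$ if and only if $\mathcal K(f,t)=O(t^{\alpha/(k+1)})$ as $t\to0$, for every $\alpha<\beta$.*

*(b) The dictionary $D_r$ describes every exponent $\beta>k+1$. For $k=0$, so does the dictionary of all functions $(\chi_A-\chi_{A'})/\rho_\Delta(A,A')^{1/2}$, with $A,A'$ as in Theorem 1 and $\rho_\Delta(A,A')>0$.*

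**Theorem 3.** *Let $\Omega$ be a convex polytope and let $0<\beta\le k+1$. Let $D$ be a dictionary that is bounded in $A^\alpha$ for every $\alpha<\beta$. Then some $f$ with $\alpha(f)\ge\beta$ has infinite $D$-variation.*

**Corollary 1.** *Let $\Omega$ be a convex polytope and let $\beta>1/2$. A dictionary describing the exponent $\beta$ exists if and only if $\beta>k+1$.*

**Proof.** Sufficiency is Theorem 2(b). Suppose that $D$ describes some $\beta\le k+1$, and put $\tau=(\beta+\frac12)^{-1}$. For any sequence $h_i\in D$ and any $\alpha<\beta$, the map $(c_i)\mapsto\sum c_ih_i$ sends $\ell^\tau$ into $A^\alpha$. It is bounded by the closed graph theorem, so $D$ is bounded in $A^\alpha$. Theorem 3 now gives an $f$ with $\alpha(f)\ge\beta$ and no $\ell^1$ expansion in $D$, a contradiction. ∎

The Maurey–Jones–Barron theorem derives a rate of approximation from finite variation. Theorems 2(b) and 3 locate the threshold for its converse.

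**Corollary 2.** *On every convex body, $\alpha(f)>k+1$ implies that $f$ has finite $D_r$-variation. On a polytope, $\alpha(f)\ge k+1$ does not imply this, even if $r$ is replaced by a larger fixed number.*

## 4. Proofs of Theorems 1 and 2

We first regroup the units of a network into $O(n)$ normalized differences. Each new coefficient is the pairing of the network's weights with a smooth bump. We then replace the bump by an oscillating function that takes almost the same values at the units. Such a function can be tested against $g$ inside $\Omega$, with an error small enough to absorb.

### 4.1. Regrouping the units

**Lemma 2.** *Let $S\subset B_\delta$ have $N\ge1$ points. There is an index set $I$ with $|I|\lesssim N$, together with dyadic scales $\ell_t\le1$, smooth functions $\varphi_t$ and distributions $\nu_t$ for $t\in I$, such that every measure $\mu$ on $S$ satisfies*

$$\mu=\sum_{t\in I}\Big(\int\varphi_t\,d\mu\Big)\nu_t .$$

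*Moreover:*

*(i) $\varphi_t$ is supported in a ball of radius $2\ell_t$, and $|\nabla^i\varphi_t|\le C_i\ell_t^{\kappa-i}$ for all $i$. A ball of radius $\ell$ meets $O(1)$ of the supports with $\ell_t=\ell$.*

*(ii) $\nu_t$ has order at most $k$ and is supported on at most two points of $S$. Also $|\nu_t(F)|\lesssim\|F\|_{C^\kappa(B_\delta)}$ and $\|\nu_t\|_{\mathfrak B}\lesssim1$.*

*(iii) Let $m\ge1$, and let $N_t$ be the number of half-open dyadic cubes of side $2^{-m}\ell_t$ that meet $S\cap\operatorname{supp}\varphi_t$. Then $\sum_tN_t\lesssim mN$.*

**Proof.** Choose $S_0\subset S_1\subset\cdots$, with $S_i$ a maximal $2^{-i}$-separated subset of $S$. The set $S_0$ is a single point. For $v\in S_i$, choose smooth functions $\rho_{i,v}$ that sum to $1$ on $S$, are supported within $2^{1-i}$ of $v$, and have derivatives of order $e$ of size $O(2^{ie})$.

Let $J_vF$ be the Taylor polynomial of degree $k$ at $v$, and put $\Pi_iF=\sum_v\rho_{i,v}J_vF$. On $S$ we have $\Pi_iF=F$ for large $i$, and

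$$\Pi_{i+1}F-\Pi_iF=\sum_{v\in S_{i+1},\,v'\in S_i}\rho_{i+1,v}\,\rho_{i,v'}\,(J_vF-J_{v'}F).$$

Only triples $(i,v,v')$ with $0<|v-v'|\le3\cdot2^{-i}$ contribute. Charge such a triple to whichever of $v,v'$ entered the nets later, say at stage $i'$. Then $i'\le i+1$ and $2^{-i'}\le3\cdot2^{-i}$, so $|i-i'|\le1$. Each point is therefore charged $O(1)$ times.

For each contributing triple and each multi-index $|\gamma|\le k$, put $\ell_t=2^{-i}$ and

$$\varphi_t(w)=\ell_t^{\kappa-|\gamma|}\rho_{i+1,v}(w)\rho_{i,v'}(w)\frac{(w-v)^\gamma}{\gamma!},\qquad \nu_t(F)=\ell_t^{|\gamma|-\kappa}\,\partial^\gamma(F-J_{v'}F)(v).$$

The term $\Pi_0F$ supplies $O(1)$ further indices, with $\ell_t=1$ and $\nu_t(F)=\partial^\gamma F(v)$. This gives the expansion and (i). Taylor's theorem gives the $C^\kappa$ bound in (ii).

At each scale, $\nu_t(\psi_Q)\ne0$ for only $O(1)$ wavelets. Using derivatives of order at most $k$ when $\ell_Q\le\ell_t$, and the Taylor remainder otherwise, we get

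$$\ell_Q^\kappa|\nu_t(\psi_Q)|\lesssim\min(\ell_Q/\ell_t,\ \ell_t/\ell_Q)^{1/2}.$$

By (6), $\|\nu_t\|_{\mathfrak B}\lesssim1$.

For (iii), let $n_i$ count the dyadic cubes of side $2^{-i}$ that meet $S$. Summing over these cubes the number of occupied subcubes of side $2^{-i-m}$, minus one, gives $n_{i+m}-n_i$. By (i),

$$\sum_tN_t\lesssim|I|+\sum_i(n_{i+m}-n_i)\lesssim mN.\qquad∎$$

Now fix $g=\sum_{i\le n}c_i\sigma_{\theta_i}$, with all $\theta_i\ne0$. Take a nonnegative bump supported in the interior of $B_\delta$ and equal to $1$ on $B_{\delta/2}$. Transfer it to the hyperplanes of each chart and divide by the sum. This gives a partition of unity $(\zeta_j)$ on the hyperplanes meeting $\operatorname{int}\Omega$. Overlapping charts differ by elements of a fixed compact subset of the affine group. Hence, as functions of $w$, the $\zeta_j$ have uniformly bounded derivatives of each order.

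For $\lambda\ne0$, the function $\sigma_{\lambda\theta}$ differs from $\operatorname{sgn}(\lambda)\lambda^k\sigma_\theta$ by a polynomial of degree at most $k$. A unit whose hyperplane misses $\operatorname{int}\Omega$ is itself such a polynomial on $\Omega$. Splitting the other units by means of $(\zeta_j)$ gives $g=\pi+\sum_jT_j\mu_j$, where the measures $\mu_j$ on $B_\delta$ have $O(n)$ atoms in total. Applying Lemma 2 to each nonzero $\mu_j$ yields

$$g=\pi+\sum_j\sum_{t\in I_j}M_t\,T_j\nu_t,\qquad M_t=\int\varphi_t\,d\mu_j. \tag{7}$$

There are $O(n)$ terms. By (5), $\|T_j\nu_t\|\lesssim1$. Replacing derivatives by finite differences shows that $T_j\nu_t\in\overline{\Sigma_r}$. Also $\pi\in\Sigma_r$, since the powers $\theta^k$ with $\theta>0$ on $\Omega$ span the polynomials of degree at most $k$.

It remains to estimate the $M_t$. Discard those that vanish, and put

$$X=\sum_j\sum_{t\in I_j}|M_t|.$$

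### 4.2. Testing a network inside the body

A **test function** is a function $\Phi$ on $\mathbb A\setminus\{0\}$ with $\Phi(\lambda\theta)=\operatorname{sgn}(\lambda)\lambda^k\Phi(\theta)$ for $\lambda\neq0$. Let $\|\Phi\|_\kappa$ be its $C^\kappa$ norm on $\{1/2\le|\theta|\le2\}$. For each chart put

$$[\Phi]_j=|\Lambda_j|^{1/2}\sum_{i\le n}c_i\,\Phi(\theta_i\circ\Lambda_j).$$

**Lemma 3.** *If a test function $\Phi$ vanishes unless $\{\theta=0\}$ meets $B_1$, then $|[\Phi]_j|\lesssim X\|\Phi\|_\kappa$.*

**Proof.** By the construction of the measures,

$$[\Phi]_j=\sum_{j'}\int\Delta_{j'}^{1/2}\,\Phi(\theta_w\circ\Lambda_{j'}^{-1}\Lambda_j)\,d\mu_{j'}(w),\qquad \Delta_{j'}=|\Lambda_j|/|\Lambda_{j'}|.$$

If an integrand is not identically zero on $B_\delta$, then a hyperplane of chart $j'$ meets $\Lambda_j(B_1)$. By (4) and Lemma 1(i), the linear map $\theta\mapsto\theta\circ\Lambda_{j'}^{-1}\Lambda_j$ then has norm $O(1)$. Its determinant is $\pm\Delta_{j'}$, so its least singular value is $\gtrsim\Delta_{j'}$.

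Thus $\Phi$ is evaluated only where $\Delta_{j'}\lesssim|\theta|\lesssim1$. By homogeneity, its derivatives of order at most $k$ are $O(\|\Phi\|_\kappa)$ there, and those of order $k$ have Hölder constant $O(\Delta_{j'}^{-1/2}\|\Phi\|_\kappa)$. Each integrand therefore has norm $O(\|\Phi\|_\kappa)$ in $C^\kappa(B_\delta)$. Apply Lemma 2(ii). ∎

Choose even smooth functions $\eta_0,\eta_1$ with values in $[0,1]$, as follows. The function $\eta_0(z)$ equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/2$. The function $\eta_1(\omega)$ equals $0$ for $|\omega|\le1/4$ and $1$ for $|\omega|\ge1/2$. For $L\ge1$, let $Q_L$ be the Fourier multiplier on $\mathbb R^d$ with symbol $\eta_0(\xi'/\xi_d)\,\eta_1(\xi_d/L)$, where $\xi=(\xi',\xi_d)$.

**Lemma 4.** *Let $F$ be smooth and put $\Psi=\zeta_jF$. For every $A>0$,*

$$\Big|\int F\,d\mu_j\Big|\lesssim\|\Psi\|_{H^s}\|g\|_{L^2(\Lambda_j(B_1))}+\Big(\|\Psi-Q_L\Psi\|_{H^s}+L^{-A}\|\Psi\|_{H^s}\Big)X .$$

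**Proof.** For a Schwartz function $G$, let $\Phi_G$ be the test function with $\Phi_G(\theta_w)=G(w)$ that vanishes on affine functions independent of $y$. Then $\int F\,d\mu_j=[\Phi_\Psi]_j$.

Put $\Psi_1=Q_L\Psi$ and

$$V(z,y)=(2\pi)^{-d}\int_{\mathbb R}\widehat{\Psi_1}(\omega z,\omega)\,|\omega|^{d-1}e^{i\omega y}\,d\omega .$$

This is a Schwartz function supported in $|z|\le1/2$. The substitution $\xi=(\omega z,\omega)$ gives $\int V(z,a\cdot z+b)\,dz=\Psi_1(a,b)$. Hence $u_0=(-\partial_y)^{k+1}V/k!$ satisfies

$$\int\sigma_\theta u_0=\Phi_{\Psi_1}(\theta),\qquad \|u_0\|_{L^2}^2=c\int|\widehat{\Psi_1}(\xi)|^2|\xi_d|^{2s}\,d\xi\lesssim\|\Psi\|_{H^s}^2 .$$

We can also write

$$V(z,y)=\eta_0(z)\int\Psi(a,b)\,L^dH\big(L(y-a\cdot z-b)\big)\,da\,db,$$

where $\widehat H(\omega)$ is a constant multiple of $\eta_1(\omega)|\omega|^{d-1}$. The distribution $H$ is smooth away from $0$ and decreases rapidly at infinity, with all its derivatives. On $|y|\ge1/4$, therefore, $V$ is $O(L^{-A}\|\Psi\|_{L^2})$ in every Schwartz seminorm.

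Multiply $V$ by a smooth cutoff in $y$ that equals $1$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$, and apply $(-\partial_y)^{k+1}/k!$. The result $u$ is supported in $B_1$, annihilates polynomials of degree at most $k$, and has $\|u\|_{L^2}\lesssim\|\Psi\|_{H^s}$. Put $U(\theta)=\int\sigma_\theta u$. For $|\theta|,|\theta'|\in[1/2,2]$, the set where $\theta$ and $\theta'$ have different signs has measure $O(|\theta-\theta'|)$ with respect to $(1+|x|^2)^{-(d+1)/2}dx$. So the Schwartz bound on $u-u_0$ gives

$$\|U-\Phi_{\Psi_1}\|_\kappa\lesssim L^{-A}\|\Psi\|_{L^2}.$$

The kernel of $Q_L$ has the same decay away from $0$. Outside $B_1$, the function $\Psi-\Psi_1=-\Psi_1$ is therefore $O(L^{-A}\|\Psi\|_{L^2})$ in every Schwartz seminorm. This controls $\Phi_{\Psi-\Psi_1}$ for $|w|\ge1$, including the limit $|w|\to\infty$. For $|w|\le2$ we use the Sobolev embedding. Altogether,

$$\|U-\Phi_\Psi\|_\kappa\lesssim\|\Psi-\Psi_1\|_{H^s}+L^{-A}\|\Psi\|_{L^2}.$$

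Both $U$ and $\Phi_\Psi$ satisfy the support condition of Lemma 3. Finally, $[U]_j=|\Lambda_j|^{1/2}\int(g\circ\Lambda_j)\,u$, which is at most $\|u\|_{L^2}\|g\|_{L^2(\Lambda_j(B_1))}$ in absolute value. ∎

### 4.3. Oscillating substitutes for bumps

For $L\ge1$, let

$$\Gamma=\{\xi:\ |\xi'|\le|\xi_d|/4,\ \ L/2\le|\xi_d|\le3(k+1)nL\}.$$

**Lemma 5.** *Given $w_1,\dots,w_N\in\mathbb R^d$ with $1\le N\le n$, there is a real smooth function $G$ with the following properties.*

*(i) $1-G$ vanishes at each $w_i$, together with its derivatives of order at most $k$. Also $|\nabla^eG|\lesssim(NL)^e$ for $e\le k+1$.*

*(ii) Suppose that $\varphi$ is supported in a ball of radius $2$ and that $|\nabla^e\varphi|\le C_e$ for all $e$. Then $\Theta=\varphi G$ satisfies, for every $A>0$,*

$$\|\Theta\|_{H^s}\lesssim(NL)^{k+1},\qquad \Big(\int_{\mathbb R^d\setminus\Gamma}|\widehat\Theta|^2(1+|\xi|)^{2s}\,d\xi\Big)^{1/2}\lesssim L^{-A}(NL)^{k+1}.$$

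**Proof.** For $|z|\le1/8$, let $W_z$ be the space of complex polynomials of degree less than $2(k+1)N$ that have a zero of order at least $k+1$ at each point $\exp(iL(z,1)\cdot w_i)$. Its dimension is at least $(k+1)N$. Take an orthonormal basis $(q_e)$ of $W_z$ for normalized measure on the unit circle, and put

$$P_z(t)=\frac1{\dim W_z}\sum_e|q_e(e^{it})|^2 .$$

This trigonometric polynomial has mean $1$ and degree less than $2(k+1)N$. It depends only on the orthogonal projection onto $W_z$, and so is measurable in $z$. Completing $(q_e)$ to an orthonormal basis of all polynomials of degree less than $2(k+1)N$ shows that $0\le P_z\le2$.

Define $G(w)$ as the average of $1-P_z(L(z,1)\cdot w)$ over $|z|\le1/8$. Property (i) follows from the prescribed zeros and Bernstein's inequality for trigonometric polynomials.

For (ii), write

$$\widehat\Theta(\xi)=-c\sum_{0<|l|<2(k+1)N}\int_{|z|\le1/8}\widehat{P_z}(l)\,\widehat\varphi\big(\xi-lL(z,1)\big)\,dz .$$

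The measure $|lL|^{d-1}dz$ is surface measure on the hyperplane $\xi_d=lL$, and these hyperplanes are at least a unit apart. So $\sum_l\int|lL|^{d-1}|\widehat\varphi(\xi-lL(z,1))|\,dz\lesssim1$. The Cauchy–Schwarz inequality gives

$$|\widehat\Theta(\xi)|^2\lesssim\sum_{l\neq0}\int|\widehat{P_z}(l)|^2\,|lL|^{1-d}\,\big|\widehat\varphi\big(\xi-lL(z,1)\big)\big|\,dz .$$

Multiply by $(1+|\xi|)^{2s}$ and integrate. Since $2s+1-d=2k+2$ and $\sum_l|\widehat{P_z}(l)|^2\le4$, the first estimate follows. Each point $lL(z,1)$ that occurs is at distance at least $L/20$ from the complement of $\Gamma$. The rapid decay of $\widehat\varphi$ then gives the second estimate. ∎

### 4.4. Proof of Theorem 1

Fix $0<\varepsilon_1<1$. Since the sets $\Sigma_n$ increase, we may assume that $n$ exceeds a constant depending on $d,k,\varepsilon_1$. Put

$$L=n^{\varepsilon_1},\qquad A_0=2k+4,\qquad m=\lceil(2A_0+1)\log_2n\rceil .$$

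With $N_t$ as in Lemma 2(iii), set

$$\lambda_t=(N_tL)^{k+1},\qquad Z_j^2=\sum_{t\in I_j}(M_t/\lambda_t)^2,\qquad Z^2=\sum_jZ_j^2 .$$

We will prove that

$$Z\lesssim\sqrt{\log n}\,\|g\|. \tag{8}$$

Fix $j$ and $t\in I_j$. In each of the $N_t$ cubes, choose an atom of $\mu_j$. Apply Lemma 5 to these points divided by $\ell_t$, and call the result $G_t$. Put $F_t=\varphi_t\,G_t(\cdot/\ell_t)$.

The difference $\varphi_t-F_t$ has vanishing $k$-jets at the chosen points, and its derivatives of order $k+1$ are $O(\lambda_t\ell_t^{-1/2})$. Let $h=2^{-m}\ell_t$. Multiply the difference by a cutoff that equals $1$ on the $N_t$ cubes, vanishes at distance $h$ from their union, and has derivatives of order $e$ of size $O(h^{-e})$. This does not change its integral against $\mu_j$.

The product has derivatives of order $e\le k+1$ of size $O(\lambda_t\ell_t^{-1/2}h^{k+1-e})$. Its $C^\kappa$ norm is therefore $O(\lambda_t2^{-m/2})$, and Lemma 2(ii) gives

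$$\Big|M_t-\int F_t\,d\mu_j\Big|\lesssim\lambda_t2^{-m/2}X .$$

For $F=\sum_{t\in I_j}M_t\lambda_t^{-2}F_t$, it follows that

$$\Big|Z_j^2-\int F\,d\mu_j\Big|\lesssim n^{1/2}2^{-m/2}Z_jX\le n^{-A_0}Z_jX. \tag{9}$$

Write $\Psi=\zeta_jF=\sum_\ell\Psi_\ell$, grouping the terms by scale. Each $\zeta_jF_t$ has the form $\ell_t^\kappa\Theta_t(\cdot/\ell_t)$, with $\Theta_t$ as in Lemma 5(ii). This rescaling does not increase $H^s$ norms, because $s=\kappa+d/2$ and $\ell_t\le1$. At a fixed scale the supports have bounded overlap. Computing with the Sobolev–Slobodeckij norm, we obtain

$$\|\Psi_\ell\|_{H^s}^2\lesssim\sum_{t\in I_j,\ \ell_t=\ell}(M_t/\lambda_t)^2 .$$

Split $\Psi_\ell=\Psi_\ell'+\Psi_\ell''$ by restricting its Fourier transform to $\Gamma/\ell$ and to the complement. Lemma 5, with $A$ large in terms of $\varepsilon_1$, gives $\sum_\ell\|\Psi_\ell''\|_{H^s}\lesssim n^{-A_0}Z_j$. Each frequency lies in $O(\log n)$ of the sets $\Gamma/\ell$, and the symbol of $Q_L$ equals $1$ on all of them. Hence

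$$\|\Psi\|_{H^s}\lesssim\sqrt{\log n}\,Z_j,\qquad \|\Psi-Q_L\Psi\|_{H^s}\lesssim n^{-A_0}Z_j .$$

Lemma 4 and (9) now give

$$Z_j\lesssim\sqrt{\log n}\,\|g\|_{L^2(\Lambda_j(B_1))}+n^{-A_0}X .$$

Only $O(n)$ charts occur, and their ellipsoids have bounded overlap. Therefore $Z\lesssim\sqrt{\log n}\,\|g\|+n^{1/2-A_0}X$. On the other hand, $X\lesssim n^{1/2}(nL)^{k+1}Z\le n^{2k+5/2}Z$. The error term is thus $O(Z/n)$ and can be absorbed. This proves (8).

Since $1/\tau_0=\frac12+(k+1)$, Hölder's inequality and Lemma 2(iii) yield

$$\|(M_t)\|_{\ell^{\tau_0}}\le Z\Big(\sum_tN_tL\Big)^{k+1}\lesssim\sqrt{\log n}\,(nL\log n)^{k+1}\|g\| .$$

Also $\|\pi\|\lesssim\|g\|+X$ and $X\le\|(M_t)\|_{\ell^{\tau_0}}$. Taking $\varepsilon_1<\varepsilon/(k+1)$, we conclude that

$$\|\pi\|+\|(M_t)\|_{\ell^{\tau_0}}\lesssim n^{k+1+\varepsilon}\|g\|. \tag{10}$$

Both bounds in the theorem follow from (7), (10) and Lemma 2(ii). For $k=0$, each $\nu_t$ is a multiple of a point mass or of a difference of two point masses. This gives the last assertion. ∎

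### 4.5. Proof of Theorem 2

We need the direct estimate that matches Theorem 1.

**Lemma 6.** *For every $\varepsilon>0$, $E_n(f)\lesssim n^{-(k+1)+\varepsilon}\|f\|_Y$.*

**Proof.** Fix $0<\alpha<k+1$. We first show that the functions $h_{j,Q}=T_j(\ell_Q^{-\kappa-d}\psi_Q)$ are bounded in $A^\alpha$ if the wavelet regularity $M$ is large. Fix a cube $C_0$ containing the supports of the generating functions $\psi$. Choose $\ell_0$ so small that every cube $\ell(l+C_0)$ meeting $B_\delta$ lies in $B_{2\delta}$. Only these wavelets are needed.

For $|z|\le K$ and bounded $y$, the function $a\mapsto\int(y-a\cdot z-b)_+^k\psi(a,b)\,db$ is compactly supported and bounded in $C^M$. By Poisson summation, replacing its integral by a lattice Riemann sum of mesh $h$ causes an error $O(h^M)$. At each lattice point, apply $N$-part quadrature in $b$. Take $h=N^{-(k+1)/M}$.

This replaces $\psi(w)\,dw$ by a measure with $O(Nh^{1-d})$ atoms. The error in the integral of $\sigma_{\theta_w}(z,y)$ is $O(N^{-k-1})$, and so is the error in each moment of degree at most $k$. Add $O(1)$ point masses in $C_0$, of size $O(N^{-k-1})$, to make these moments exact. For $|z|\le K$, the error in the integral is now $O(N^{-k-1})$ and vanishes outside a bounded range of $y$.

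Return to scale $\ell=\ell_Q$. By (4), in chart coordinates the error on the body is $O(\ell^{-1/2}N^{-k-1})$, and it is supported in a slab of width $O(\ell)$ in $B_K$. Thus $O(N^{1+(d-1)(k+1)/M})$ units approximate $h_{j,Q}$ to within $O(N^{-k-1})$. Likewise $\|h_{j,Q}\|\lesssim1$, by the vanishing moments, or directly at the scale $\ell_0$. For large $M$ this proves the claim.

Let $\|f\|_Y<1$. By (6), $f=\sum c_ih_i$ with $\|c\|_{\ell^{\tau_0}}\lesssim1$ and $\|h_i\|_{A^\alpha}\lesssim1$. Expand each $h_i=\sum_mg_{i,m}$ as in (2). For $2^m\le n$, use (3) to approximate $\sum_ic_ig_{i,m}$ by $O(n2^{-m})$ terms. This takes $O(n)$ units and leaves an error

$$O\big(2^{-m\alpha}(n2^{-m})^{-k-1}\big)=O(n^{-\alpha}).$$

The terms with $2^m>n$ have total norm $O(n^{-\alpha})$. Altogether, $O(n\log n)$ units give error $O(n^{-\alpha}\log n)$. Since $\alpha<k+1$ was arbitrary, the lemma follows. ∎

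**Proof of Theorem 2.** (a) Lemma 6 gives $E_n(f)\lesssim\mathcal K(f,n^{-(k+1)+\varepsilon})$, which proves sufficiency.

Conversely, let $f\in A^\alpha$ with $0<\alpha<k+1$, and let $f_m$ be the $m$th partial sum in (2). By Theorem 1,

$$\|f-f_m\|\lesssim2^{-m\alpha}\|f\|_{A^\alpha},\qquad \|f_m\|_Y\lesssim2^{m(k+1+\varepsilon-\alpha)}\|f\|_{A^\alpha}.$$

Choosing $2^{-m(k+1+\varepsilon)}\asymp t$ gives $\mathcal K(f,t)\lesssim t^{\alpha/(k+1+\varepsilon)}\|f\|_{A^\alpha}$.

(b) By (3), an $\ell^\tau$ expansion in $D_r$ gives $\alpha(f)\ge1/\tau-1/2$.

Conversely, let $\alpha(f)\ge\beta>k+1$. It suffices to treat those $\tau$ for which $\gamma=1/\tau-1/2$ lies in $[k+1,\beta)$. Choose $\gamma+\varepsilon<\alpha<\beta$, and apply Theorem 1 to each $g_m$ in (2). There are $O(2^m)$ pieces, so by Hölder's inequality their norms have $\ell^\tau$ quasi-norm $O(2^{m(\gamma+\varepsilon-\alpha)}\|f\|_{A^\alpha})$. Together the pieces form the required expansion. For $k=0$ they have the stated special form. ∎

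## 5. Polytopes: proof of Theorem 3

Let $\Omega$ be a polytope with a vertex at $0$. Constants may now depend on $\Omega$. The dilates $R\Omega$ increase to a closed pointed cone $\mathcal C$, and they agree with it on balls about $0$ whose radii tend to infinity. Put

$$\mathcal P=\{p:\ p\cdot x>0\text{ on }\mathcal C\setminus\{0\}\},\qquad \mathcal S=\{\theta(x)=b-p\cdot x:\ b>0,\ p\in\mathcal P\}.$$

Thus $\mathcal S$ consists of the $\theta$ for which $C_\theta=\mathcal C\cap\{\theta\ge0\}$ is bounded and has nonempty interior.

Lemma 7 shows that only these units matter under magnification at the vertex. Lemma 8 is a dual form of the uniqueness of representations by such units. As a result, cancellation among them cannot be removed by changing the representation.

For a $C^{k+1}$ function $\Phi$ on $\mathcal S$ that is positively homogeneous of degree $k$, define

$$\|\Phi\|_*=\sup\ |C_\theta|^{-1/2}\,\big|D^i\Phi(\theta)[\eta_1,\dots,\eta_i]\big| .$$

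The supremum is over $0\le i\le k+1$, all $\theta\in\mathcal S$ with $\theta(0)=1$, and all $\eta_e\in\mathbb A$ with $|\eta_e|\le1$ on $C_\theta$. The functions of finite norm form a Banach space $\mathcal X$. For $u\in L^2(\mathcal C)$ and $\theta\in\mathcal S$, put $U_u(\theta)=\int_{\mathcal C}\sigma_\theta u$.

An **atom** of a convex body is a function $T_j\nu_t$ of the kind occurring in (7), or a polynomial of degree at most $k$ and norm $1$.

**Lemma 7.** *If $U_u\in\mathcal X$ and $h_R$ is an atom of $R\Omega$, then*

$$\limsup_{R\to\infty}\Big|\int_{R\Omega}h_Ru\Big|\le C(d,k)\,\|U_u\|_* .$$

**Proof.** Pass to a sequence that realizes the upper limit, and extend each $h_R$ by zero. These functions are bounded in $L^2(\mathcal C)$. If they tend weakly to zero, there is nothing to prove. Normalized polynomials do so, since their suprema are $O(R^{-d/2})$.

We may therefore assume that $h_R$ comes from a chart $\Lambda=\Lambda_R$ and a distribution $\nu_R$, and that $|\int h_Rv|\ge c>0$ for some fixed $v\in C_c^\infty(\operatorname{int}\mathcal C)$. We claim that $\Lambda_R$ stays bounded. In proving this, constants may depend on $v$ and $c$.

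For large $R$, balls of a fixed radius $r_0$ about the points of $\operatorname{supp}v$ lie in $R\Omega$. Some cap of the chart meets $\operatorname{supp}v$. By Lemma 1(i), one of these balls lies in $\Lambda(B_{K(K+2)})$. Hence $\Lambda^{-1}$ is bounded, and it suffices to bound $|\Lambda|$.

Let $W$ be the maximum of $1/|\nabla\theta|$ over those $\theta=\theta_w\circ\Lambda^{-1}$, $w\in B_\delta$, that vanish somewhere on $\operatorname{supp}v$. Put $W=0$ if there are none. The function $w\mapsto\int\sigma_{\theta_w\circ\Lambda^{-1}}v$ has bounded derivatives up to order $k$, and its derivatives of order $k+1$ are $O(W)$. Its $C^\kappa$ norm is thus $O((1+W)^{1/2})$. By Lemma 2(ii),

$$|\Lambda|\lesssim1+W .$$

Suppose that $W$ is large. Let it be attained at $w=(a,b)$, and let $x\in\operatorname{supp}v$ be on the corresponding hyperplane. The points $x_\pm=\Lambda(0,b\pm1)$ lie in $\mathcal C$ at distance $W$ from this hyperplane, and their midpoint $x_0$ lies on it. Because $\mathcal C$ is pointed, $|x_0|\gtrsim|x_+|\gtrsim W$. So the triangle $x,x_0,x_+$ has area $\gtrsim W^2$.

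The ellipsoid $\Lambda(B_{K(K+2)})$ contains this triangle and the ball of radius $r_0$ about $x$. Therefore $|\Lambda|\gtrsim W^2$. The two inequalities bound $W$ and $|\Lambda|$, which proves the claim.

For large $R$, the caps in (4) are consequently caps of $\mathcal C$, so $\theta=\theta_w\circ\Lambda^{-1}\in\mathcal S$. With constants depending only on $d$, we have

$$|C_\theta|\lesssim|\Lambda|,\qquad \theta(0)=\max_{C_\theta}\theta\asymp1,\qquad |\partial\theta/\partial w_e|\lesssim1\ \text{ on }C_\theta .$$

Thus $w\mapsto|\Lambda|^{-1/2}U_u(\theta_w\circ\Lambda^{-1})$ has $C^{k+1}$ norm at most $C(d,k)\|U_u\|_*$. Applying $\nu_R$ to this function gives $\int h_Ru$. ∎

**Lemma 8.** *Let $\Phi$ be positively homogeneous of degree $k$ on $\mathcal S$, and suppose that $p\mapsto\Phi(1-p\cdot x)$ belongs to $C_c^\infty(\mathcal P)$. Then $\Phi$ is a limit in $\mathcal X$ of functions $U_u$ with $u\in L^2(\mathcal C)$.*

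**Proof.** We work with complex scalars and take real parts at the end. Let $\mathcal X_0$ be the closure of the space of those $U_u$ that lie in $\mathcal X$.

For $\zeta\in\operatorname{int}\mathcal C+i\mathbb R^d$, put $e_\zeta(b-p\cdot x)=b^k e^{-p\cdot\zeta/b}$. When $\theta=1-p\cdot x$, the cap $C_\theta$ contains a ball of radius $c/|p|$. So $|C_\theta|\gtrsim|p|^{-d}$, and the directions in the definition of $\|\cdot\|_*$ satisfy $|\eta(0)|\le1$ and $|\nabla\eta|\lesssim|p|$. Locally uniformly in $\operatorname{Re}\zeta$, it follows that

$$\|e_\zeta\|_*\lesssim\sup_p\,|p|^{d/2}(1+|p||\zeta|)^{k+1}e^{-c'|p|}\lesssim(1+|\zeta|)^{k+1}.$$

The map $\zeta\mapsto e_\zeta$ is thus locally bounded. It is holomorphic against the norming functionals that define $\|\cdot\|_*$, and hence holomorphic into $\mathcal X$.

For $\varrho\in C_c^\infty(\operatorname{int}\mathcal C)$, the function

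$$u(x)=\frac1{k!}\int_0^\infty t^{d+k}e^{-t}\varrho(tx)\,dt$$

lies in $L^2(\mathcal C)$ by Minkowski's inequality. The identity $e^{-q}=\frac1{k!}\int_0^\infty(t-q)_+^ke^{-t}\,dt$, valid for $q\ge0$, gives $U_u=\int e_x\,\varrho(x)\,dx$. So $e_x\in\mathcal X_0$ for all real $x\in\operatorname{int}\mathcal C$. By the identity theorem in $\mathcal X/\mathcal X_0$, every $e_\zeta$ belongs to $\mathcal X_0$.

Fix $x_0\in\operatorname{int}\mathcal C$. Fourier inversion, applied to $p\mapsto e^{p\cdot x_0}\Phi(1-p\cdot x)$, gives $\Phi=\int c(\xi)\,e_{x_0+i\xi}\,d\xi$ with $c$ a Schwartz function. The integral converges in $\mathcal X$, so $\Phi\in\mathcal X_0$. ∎

**Proof of Theorem 3.** Suppose that every $f$ with $\alpha(f)\ge\beta$ has finite $D$-variation.

*Step 1: reduction to networks of bounded size.* Let $\mathcal B$ be the closed absolutely convex hull of $D$. The complete metrizable vector space $\bigcap_{\alpha<\beta}A^\alpha$ is covered by its intersections with the sets $m\mathcal B$, $m\in\mathbb N$, and these intersections are closed. By Baire's theorem and absolute convexity, one of them contains a neighborhood of $0$. Hence there are $\alpha<\beta$ and $C$ such that

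$$g\in Cn^\alpha\|g\|\,\mathcal B\qquad\text{for all }n\ge1,\ g\in\Sigma_n. \tag{11}$$

Fix $\gamma\in(\alpha,\beta)$. For $u\in L^2(\Omega)$, put

$$s_n(u)=\sup\Big\{\Big|\int_\Omega gu\Big|:\ g\in\Sigma_n,\ \|g\|\le1\Big\},\qquad s(u)=\max_{n\ge1}n^{-\gamma}s_n(u).$$

The maximum exists because $s_n(u)\le\|u\|$. The dictionary $D$ is bounded in $A^{\gamma'}$ for some $\gamma'>\gamma$, so (2) gives $|\int hu|\lesssim s(u)$ for $h\in D$. By (11), $s_n(u)\lesssim n^\alpha s(u)$.

Since $\alpha<\gamma$, the maximum defining $s(u)$ is attained at some $n\le N_0$, where $N_0$ does not depend on $u$. Therefore

$$s_n(u)\le n^\gamma s_{N_0}(u)\qquad\text{for all }n\text{ and }u. \tag{12}$$

*Step 2: passage to the cone.* By dilation, (12) holds on every $R\Omega$. By (7) and (10), $s_{N_0}(u)$ is at most a constant times the supremum of $|\int hu|$ over atoms $h$, and the constant does not depend on $R$.

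Let $g=\sum_{i\le n}c_i\sigma_{\theta_i}$ with all $\theta_i\in\mathcal S$, and let $U_u\in\mathcal X$. Apply (12) on $R\Omega$, let $R\to\infty$, and use Lemma 7. This proves

$$\Big|\sum_{i\le n}c_i\Phi(\theta_i)\Big|\le C\,n^\gamma\,\|g\|_{L^2(\mathcal C)}\,\|\Phi\|_* \tag{13}$$

for $\Phi=U_u$, with $C$ independent of $n$, $g$ and $u$. By density, (13) holds for every $\Phi$ as in Lemma 8.

*Step 3: a network that violates (13).* Take $\omega\in C_c^\infty(1,2)$ with integral $1$, and put $F(t)=\int(b-t)_+^k\,\omega(b)\,db$. This function is smooth and vanishes for $t\ge2$. The $N$-part quadrature gives

$$F_N(t)=\sum_i\omega_i(b_i-t)_+^k,\qquad b_i\in(1,2),\quad \sum_i\omega_i=1,\quad \sup|F-F_N|\lesssim N^{-k-1}.$$

Choose a unit vector $p_0\in\mathcal P$ and a unit vector $q\perp p_0$. Fix an integer $m\ge1$, and put $h=N^{-(k+1)/m}$ and $p_l=p_0+lhq$. For large $N$, the network

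$$g(x)=\sum_{l=0}^m(-1)^l\binom ml F_N(p_l\cdot x)$$

has $O(N)$ units, all in $\mathcal S$, and is supported in a fixed bounded part of $\mathcal C$. Up to the quadrature error, it is an $m$th difference of a smooth function. With constants depending on $m$,

$$\|g\|_{L^2(\mathcal C)}\lesssim h^m+N^{-k-1}\lesssim N^{-k-1}.$$

Let $\phi_1\in C_c^\infty(\frac12,3)$ equal $1$ on $[1,2]$. Let $\phi_2\in C_c^\infty(\mathbb R^d)$ be supported in $B_{1/4}$, with $\phi_2(0)=1$. Define

$$\Phi(b-p\cdot x)=|p|^k\,\phi_1\Big(\frac b{|p|}\Big)\,\phi_2\Big(\frac1h\Big(\frac p{|p|}-p_0\Big)\Big).$$

For large $N$ this function satisfies the hypothesis of Lemma 8, and $\|\Phi\|_*\lesssim h^{-k-1}$. It equals $1$ on the units of $g$ with $l=0$ and vanishes on the others. So (13) gives

$$1\lesssim N^{\gamma-(k+1)+(k+1)^2/m}.$$

Since $\gamma<k+1$, the exponent is negative for large $m$. Letting $N\to\infty$ gives a contradiction. ∎

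## 6. Discussion

On every convex body, the approximation exponent of a function in $L^2(\Omega)$ is determined by Theorem 2. The number $k+1$ has the same origin in the positive and the negative results. With $N$ units one can reproduce a smooth ridge function to accuracy $N^{-k-1}$, so nearly parallel ridge functions can be made to cancel to that accuracy. Theorem 1 says that, after regrouping and up to a factor $N^\varepsilon$, no stronger cancellation is possible. Theorem 3 says that at a vertex this amount of cancellation cannot be avoided.

The characterization concerns exponents, not the individual spaces $A^\alpha$. We do not know whether the loss $n^\varepsilon$ can be removed from the $\ell^\tau$ bounds that Theorem 1 gives for $\tau<\tau_0$. Corollary 1 does not address exponents $\beta\le1/2$, where the corresponding expansions need not converge absolutely.

The proof of Theorem 3 uses a vertex. It remains open whether a dictionary can describe exponents in $(1/2,k+1]$ on a disc or a Euclidean ball.

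Finally, the existence theorem of [11] covers all $L^p$ norms, and families such as balls, ellipsoids and polytopes. Lemma 2 is available for any finite-dimensional parameter space, but Lemma 4 uses both the $L^2$ norm and the geometry of hyperplanes. Finding a substitute for it is the main step towards inverse theorems in those settings.
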